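# THE EXACT ACCURACY OF CONIC BOUNDS FOR THE $p$-RADIUS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a finite family of matrices with an invariant cone $K$ and for $p\in[1,\infty]$, the conic radii of Jungers and Protasov approximate the $p$-radius within a factor $h(K)$. We ask what this constant is, and whether it is the true loss of the method. We prove that $1/h(K)-1$ is the supremum of the Minkowski asymmetries of the bounded sections of $K$, that $h(K)=h(K^*)$, and that on every cone $h(K)$ is exactly the worst-case factor for the primal conic radius. For the dual conic radius the factor improves to $h(K)^{1-1/p}$, and on every cone this is optimal up to a factor of two. For arbitrary real $n\times n$ matrices and finite $p$, we obtain a convex ($p<2$) or geodesically convex ($p\ge2$) minimization problem that gives the $p$-radius within a ratio $n^{|1/2-1/p|}$. Finally, we find the order of $h$ for the $q$-norm cones, $1<q<\infty$, and deduce that the optimal barrier parameter of a cone is not bounded by any function of $h$.

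**Key words.** $p$-radius, joint spectral radius, invariant cone, Minkowski asymmetry, conic duality, self-concordant barrier

**AMS subject classifications.** 15A60, 15B48, 52A20, 90C25

## 1. Introduction.

Let $\mathcal M=(A_1,\dots,A_m)$ be a family of real $d\times d$ matrices, with repetitions allowed, and let $\mathcal M^k$ be the family of its $m^k$ products of length $k$. The *$p$-radius* of $\mathcal M$ is

$$
\rho_p=\lim_{k\to\infty}\Big[m^{-k}\sum_{B\in\mathcal M^k}\|B\|^p\Big]^{1/(pk)},\qquad 0<p<\infty, \tag{1.1}
$$

and $\rho_\infty$ is the joint spectral radius. The $p$-radius originated in the work of Jia [9] and Wang [21] on refinement equations. It is an ordinary spectral radius in some special cases, such as $p=1$ for matrices with a common invariant cone [1, 19]. In general one has to estimate it.

Jungers and Protasov [10] did this by optimizing over two classes of norms attached to a cone. All our cones are closed, convex, and pointed, with nonempty interior. We write $K^*$ for the dual of a cone $K$, and $y\le x$ if $x-y\in K$. For $x\in\operatorname{int}K$ and $v\in\operatorname{int}K^*$ put

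$$
r_x(y)=\min\{t\ge 0: y\le tx\}\quad(y\in K),\qquad K_v=\{y\in K:(v,y)=1\}.
$$

The symbol $\mathbf E$ denotes the arithmetic mean over $A\in\mathcal M$. For nonnegative numbers $f_A$ we set $|f|_p=(\mathbf Ef_A^p)^{1/p}$ and $|f|_\infty=\max_A f_A$. If $\mathcal M$ leaves $K$ invariant and $p\in[1,\infty]$, the *primal* and *dual conic radii* are

$$
\alpha_p=\inf_{x\in\operatorname{int}K}|r_x(Ax)|_p,\qquad
\beta_p=\inf_{v\in\operatorname{int}K^*}\ \max_{y\in K_v}|(v,Ay)|_p .
$$

Their accuracy is measured by a constant $h(K)$. It is the supremum of the numbers $h$ such that, for every norm on $\mathbb R^d$, some $x\in\operatorname{int}K$ with $\|x\|=1$ and some $v\in\operatorname{int}K^*$ satisfy

$$
h\,r_x(y)\le(v,y)\le\|y\|\qquad\text{for all }y\in K. \tag{1.2}
$$

By [10, Theorems 3.5 and 3.9],

$$
h(K)\,\alpha_p\le\rho_p\le\alpha_p,\qquad h(K)\,\beta_p\le\rho_p\le\beta_p . \tag{1.3}
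$$

It is known that $h(K)\ge1/d$, and the value of $h$ is known for polyhedral, semidefinite, and Lorentz cones [10, 20]. For the nonnegative orthant, an argument in coordinates improves the second factor in (1.3) to $d^{1/p-1}$ [10, Theorem 4.3].

The constant $h(K)$ enters (1.3) as a device of the proof, and its definition involves all norms on $\mathbb R^d$. The final estimates of [10] use both $h(K)$ and $h(K^*)$, and a connection with self-concordant barriers is mentioned there but not made precise. This suggests the question of the present paper: *what does $h(K)$ measure, and is it the true loss of the conic method?*

We show that $s=1/h(K)$ equals one plus the supremum of the Minkowski asymmetries of the sections $K_v$, and that it is the same for $K$ and $K^*$ (Theorem 2.5). For every cone $K$ and every $p\in[1,\infty]$, taking suprema over all finite families that leave $K$ invariant and have $\rho_p>0$, we obtain

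$$
\sup\frac{\alpha_p}{\rho_p}=s,\qquad \frac12\,s^{1-1/p}\le\sup\frac{\beta_p}{\rho_p}\le s^{1-1/p} \tag{1.4}
$$

(Theorem 3.6). So the first estimate in (1.3) cannot be improved on any cone, while for finite $p$ the second can be improved on every cone of dimension at least two.

The upper bounds in (1.4) remain true when $\rho_p$ is replaced by a smaller quantity, the largest spectral radius of a suitably normalized weighted average of the matrices (Theorem 3.4). Such lower bounds were used for $p=\infty$ in [1, 2] and for $p=1$ in [18]. Our theorem gives them an a priori accuracy for every $p\ge1$ and every invariant cone. Its proof carries the change of density of Lewis [12] (see also [5]) from ellipsoids to general cones.

For real $n\times n$ matrices with no invariant cone, the primal bound on the semidefinite cone has ratio $\sqrt n$ when $p\ge2$; see [3, 10]. Morris [13] proved that $\rho_p$ is computable for all $p>0$, using an ellipsoidal bound whose ratio is $n^{1+1/p}$ for $p\ge1$. Much faster methods exist for positive and dominated families [14]. Without any assumption on the matrices, we obtain the ratio $n^{|1/2-1/p|}$ for every finite $p$ from a convex or geodesically convex problem (Theorem 4.1).

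Section 5 compares $1/h$ with the barrier parameter. The two agree on symmetric cones, but their ratio is unbounded on the $q$-norm cones.

## 2. The constant $h(K)$.

In this section we give several formulas for $h(K)$ that involve no norms. For $v\in\operatorname{int}K^*$ let

$$
s(v)=\min\{(v,z):\ y\le z\text{ for all }y\in K_v\},\qquad s(K)=\sup_{v\in\operatorname{int}K^*}s(v). \tag{2.1}
$$

The minimum is attained, because the admissible points $z$ form a nonempty closed subset of $K$.

DEFINITION 2.1. *A pair $x\in K$, $v\in K^*$ is $\sigma$-balanced if $(v,x)=1$ and $y\le\sigma(v,y)x$ for all $y\in K$.*

The last condition can be rewritten as

$$
(w,y)\le\sigma\,(w,x)(v,y)\qquad\text{for all }y\in K,\ w\in K^*. \tag{2.2}
$$

It forces $x\in\operatorname{int}K$ and $v\in\operatorname{int}K^*$. Writing $z=\sigma x$ in (2.1), we see that $s(v)$ is the least $\sigma$ for which $v$ belongs to a $\sigma$-balanced pair.

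The *Minkowski asymmetry* of a convex body $G$ is the least $a\ge0$ such that $x-G\subset a(G-x)$ for some $x\in G$; see [6]. For $x,y\in K_v$ and $\sigma\ge1$, the relation $\sigma x-y\in K$ is equivalent to $x-y\in(\sigma-1)(K_v-x)$. Hence $s(v)-1$ is the Minkowski asymmetry of $K_v$, and the Minkowski–Radon theorem gives $s(K)\le d$.

We call a continuous map $\xi:\operatorname{int}K^*\to\operatorname{int}K$ a *$\sigma$-center map* if the pair $\xi(v),v$ is $\sigma$-balanced for every $v$.

LEMMA 2.2. *For every $\sigma>s(K)$ there is a $\sigma$-center map.*

*Proof.* Write $\sigma=\theta^2s(K)$ with $\theta>1$. Given $v_0\in\operatorname{int}K^*$, choose $x_0$ so that the pair $x_0,v_0$ is $s(K)$-balanced. For all $v$ near $v_0$, both $\theta v-v_0$ and $\theta v_0-v$ belong to $K^*$. For such $v$ we have $(v,x_0)\le\theta$, and

$$
y\le s(K)(v_0,y)\,x_0\le\sigma\,(v,y)\,\frac{x_0}{(v,x_0)}\qquad(y\in K).
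$$

So $v\mapsto x_0/(v,x_0)$ has the required property near $v_0$. For fixed $v$, the points $x$ that form a $\sigma$-balanced pair with $v$ make up a convex set. A partition of unity therefore combines the local maps into a global one. $\square$

In [10, 20] the vectors in (1.2) come from a cut of $K$ of least volume and from the center of gravity of that cut. The next lemma replaces this construction by a fixed point, which lets us use the best center of each section.

LEMMA 2.3. *Let $\sigma>s(K)$, and let $G\subset K$ be a compact convex set that meets $\operatorname{int}K$. There are $x\in G\cap\operatorname{int}K$ and $v\in\operatorname{int}K^*$ such that $(v,y)\le1$ for all $y\in G$, and $y\le\sigma(v,y)x$ for all $y\in K$.*

*Proof.* Write $\sigma=(1+\eta)\sigma_0$ with $\eta>0$ and $\sigma_0>s(K)$, and let $\xi$ be a $\sigma_0$-center map. The set

$$
W=\{w\in K^*:(w,y)\le1\text{ for all }y\in G\}
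$$

is convex and compact, and it contains a point $v_0\in\operatorname{int}K^*$. Assign to $w\in W$ the set of maximizers over $W$ of the linear function $w'\mapsto(w',\xi(w+\eta v_0))$. This correspondence has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $w$. Put $u=w+\eta v_0$. Then

$$
(w',\xi(u))\le(w,\xi(u))\le(u,\xi(u))=1\qquad\text{for all }w'\in W. \tag{2.3}
$$

We claim that $\xi(u)$ belongs to the closed convex set $G-K$. Otherwise some functional $w'\neq0$ satisfies $(w',\xi(u))>\mu:=\sup_{z\in G-K}(w',z)$. Since $\mu$ is finite, $w'\in K^*$. Since $G$ meets $\operatorname{int}K$, we have $\mu>0$. Then $w'/\mu\in W$, which contradicts (2.3).

Thus some $x\in G$ satisfies $\xi(u)\le x$, and this $x$ lies in $\operatorname{int}K$. Put $v=u/(1+\eta)$. Then $v\in W$, and $y\le\sigma_0(u,y)\xi(u)\le\sigma(v,y)x$ for all $y\in K$. $\square$

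We now turn to lower bounds on $s(K)$. A *system of size $m$* consists of vectors $y_1,\dots,y_m\in K$ and $w_1,\dots,w_m\in K^*$ with $(w_i,y_i)=1$ for all $i$. Its *value* is

$$
\omega=\frac{m^2}{\sum_{i,j}(w_i,y_j)} .
$$

We have $\omega\le m$, with equality exactly when the system is *biorthogonal*, that is, $(w_i,y_j)=0$ for $i\ne j$. The definition is modeled on the Motzkin–Straus formula for the independence number of a graph [15]. In the dual cone we write $r_v(w)=\max_{y\in K_v}(w,y)$; this is the least $t$ with $tv-w\in K^*$.

LEMMA 2.4. (i) *For $v\in\operatorname{int}K^*$, the number $s(v)$ is the supremum of $\sum_a r_v(u_a)$ over all finite decompositions $v=\sum_au_a$ with $u_a\in K^*$.*

(ii) *For every $\sigma\in(0,s(K))$ and every $m\ge1$ there is a system of size $m$ with value at least $m\sigma/(\sigma+m-1)$.*

*Proof.* (i) For $u\in K^*$, let $g(u)$ be the supremum of $\sum_ar_v(u_a)$ over all decompositions of $u$ in $K^*$. If $z$ is admissible in (2.1), then $r_v(w)\le(w,z)$ for all $w\in K^*$. Hence $g$ is finite and $g(v)\le s(v)$.

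The function $g$ is superadditive and positively homogeneous, so it is concave and has a supergradient $z$ at the interior point $v$. By homogeneity, $(v,z)=g(v)$ and $g(w)\le(w,z)$ on $K^*$. For $y\in K_v$ and $w\in K^*$ we get $(w,y)\le r_v(w)\le g(w)\le(w,z)$. So $z$ is admissible in (2.1), and $s(v)\le g(v)$.

(ii) By (i), there are $v\in\operatorname{int}K^*$, a decomposition $v=\sum_au_a$, and points $z_a\in K_v$ such that the numbers $t_a=(u_a,z_a)$ are positive and $T=\sum_at_a>\sigma$. Choose $m$ pairs independently, taking $w_i=u_a/t_a$ and $y_i=z_a$ with probability $t_a/T$. Every outcome is a system. The expectation of $w_i$ is $v/T$, so for $i\ne j$ the expectation of $(w_i,y_j)$ is $1/T$. Hence some outcome satisfies $\sum_{i,j}(w_i,y_j)\le m+m(m-1)/\sigma$. $\square$

THEOREM 2.5. *For every cone $K$ we have $s(K)=s(K^*)$, and this number is equal to each of the following:*

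(a) *$1/h(K)$;*

(b) *the least $\sigma$ such that every nonempty compact convex set $G\subset K$ contains a point $x$ with $y\le\sigma x$ for all $y\in G$;*

(c) *the supremum of the values of all systems;*

(d) *the supremum of $\sum_ir_x(y_i)$ over all finite sums $x=\sum_iy_i\in\operatorname{int}K$ with $y_i\in K$.*

*In particular, $h(K)=h(K^*)$.*

A constant of the form (b) is used for $p=\infty$ in [20].

*Proof.* Write $s=s(K)$. We begin with (a). Given a norm and $\sigma>s$, apply Lemma 2.3 to $G=\{y\in K:\|y\|\le1\}$. This gives $\sigma^{-1}r_x(y)\le(v,y)\le\|y\|$ on $K$, with $\|x\|\le1$. Replacing $x$ by $x/\|x\|$ does not increase $r_x$. Hence $h(K)\ge1/s$.

Conversely, fix $u\in\operatorname{int}K^*$. The norm with unit ball $\operatorname{conv}(K_u\cup-K_u)$ equals $(u,\cdot)$ on $K$. For $0<h<h(K)$, inequality (1.2) for this norm provides $x\in K_u$ with $y\le x/h$ for all $y\in K_u$. Thus $s(u)\le1/h$, and (a) follows.

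Next we show that $\sigma=s$ has the property in (b). Take $e\in\operatorname{int}K$ and $\eta>0$, and apply Lemma 2.3 to $G+\eta e$. We obtain $x_\eta\in G$ with $y+\eta e\le(s+\eta)(x_\eta+\eta e)$ for all $y\in G$. Any limit point of $x_\eta$ as $\eta\to0$ is the required point.

Now suppose that $\sigma$ has the property in (b), and consider a system of value $\omega$. Put $v=\sum_iw_i$, and let $G$ be the convex hull of the points $y_i/(v,y_i)$. The corresponding point $x\in G$ satisfies $(v,x)=1$ and $1/(v,y_i)\le\sigma(w_i,x)$. Summing over $i$, we get

$$
\sigma\ge\sum_i\frac1{(v,y_i)}\ge\frac{m^2}{\sum_i(v,y_i)}=\omega .
$$

On the other hand, Lemma 2.4(ii) with $m\to\infty$ shows that the supremum in (c) is at least $s$. So both (b) and (c) equal $s$.

The quantity (c) is unchanged when $K$ and $K^*$ are exchanged, and therefore $s(K)=s(K^*)$. Finally, (d) equals $s(K^*)$ by Lemma 2.4(i) applied to $K^*$. $\square$

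COROLLARY 2.6. (i) *$s(K_1\times K_2)=s(K_1)+s(K_2)$.*

(ii) *If a cone $K'$ is a section of $K$ by a subspace, or a linear image of $K$, then $s(K')\le s(K)$. Here $K'$ is considered in its linear span.*

(iii) *If $d\ge2$, then $h(K)\le1/2$, with equality if and only if $K$ is linearly isomorphic to a Lorentz cone.*

*Proof.* For (i), use (d) and the identity $r_{(x_1,x_2)}(y_1,y_2)=\max\{r_{x_1}(y_1),r_{x_2}(y_2)\}$. Bounding the maximum by the sum gives one inequality. Decompositions into vectors $(y,0)$ and $(0,y)$ give the other.

For sections, (ii) is immediate from (b). The dual of a linear image of $K$ is isomorphic to a section of $K^*$, so the second case follows by duality.

A convex body of positive dimension has asymmetry at least one, with equality exactly when it is centrally symmetric. A cone has all its bounded hyperplane sections centrally symmetric if and only if it is a cone over an ellipsoid [8]. This proves (iii). $\square$

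## 3. Approximating the $p$-radius.

In this section $\mathcal M$ leaves a cone $K$ invariant and $s=s(K)=1/h(K)$. We compare $\rho_p$, $\alpha_p$, and $\beta_p$ with spectral radii of weighted averages, and then show that the resulting estimates are sharp. We include the range $0<p<1$, which is needed in section 4.

### 3.1. Weighted averages.

Let $p'=p/(p-1)$, with $1'=\infty$ and $\infty'=1$. Note that $p'<0$ when $p<1$. For positive weights $c=(c_A)$ put $B_c=\mathbf E\,c_AA$, and define

$$
\Lambda_p=\sup_{c>0}\frac{\rho(B_c)}{|c|_{p'}}\quad(1\le p\le\infty),\qquad
\Lambda_p=\inf_{c>0}\frac{\rho(B_c)}{|c|_{p'}}\quad(0<p<1), \tag{3.1}
$$

where $\rho$ is the spectral radius. For example, $\Lambda_1=\rho(\mathbf EA)$, and $\Lambda_\infty$ is the largest spectral radius in the convex hull of $\mathcal M$. We fix $e\in\operatorname{int}K$ and $e^*\in\operatorname{int}K^*$.

LEMMA 3.1. *We have $\Lambda_p\le\rho_p$ for $p\ge1$ and $\rho_p\le\Lambda_p$ for $p<1$. The number $\rho(B_c)$ is a log-convex function of $(\ln c_A)_{A\in\mathcal M}$. It does not decrease when matrices that leave $K$ invariant are added to the members of $\mathcal M$.*

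*Proof.* On the matrices that leave $K$ invariant, the linear function $B\mapsto(e^*,Be)$ vanishes only at zero. It is therefore comparable to $\|B\|$ there. Consequently it can replace the norm in (1.1), and

$$
\rho(B_c)=\lim_{k\to\infty}\Big[m^{-k}\sum_{i_1,\dots,i_k}c_{i_1}\cdots c_{i_k}\,(e^*,A_{i_1}\cdots A_{i_k}e)\Big]^{1/k}.
$$

Hölder's inequality gives $\rho(B_c)\le|c|_{p'}\rho_p$ for $p\ge1$. The reverse Hölder inequality gives $\rho(B_c)\ge|c|_{p'}\rho_p$ for $p<1$. Monotonicity is clear from the formula. Log-convexity follows as in [11], since sums and limits of log-convex functions are log-convex. $\square$

### 3.2. A nonlinear eigenvector.

For a balanced pair $x,v$ and $1\le p<\infty$ define

$$
\gamma_p(x,v)=\Big[r_v\big(\mathbf E\,(v,Ax)^{p-1}A^Tv\big)\Big]^{1/p}. \tag{3.2}
$$

To evaluate (3.2) one maximizes a linear function over $K_v$, whereas the definition of $\beta_p$ requires maximizing a convex function.

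LEMMA 3.2. *If the pair $x,v$ is $\sigma$-balanced and $1\le p<\infty$, then*

$$
\max_{y\in K_v}|(v,Ay)|_p\le\sigma^{1-1/p}\gamma_p(x,v),\qquad |r_x(Ax)|_p\le\sigma\gamma_p(x,v).
$$

*Proof.* Put $f_A=(v,Ax)$ and $\gamma=\gamma_p(x,v)$. For $y\in K_v$ we have $\mathbf Ef_A^{p-1}(v,Ay)\le\gamma^p$. We also have $y\le\sigma x$, so $(v,Ay)\le\sigma f_A$. Therefore

$$
\mathbf E(v,Ay)^p\le\sigma^{p-1}\,\mathbf Ef_A^{p-1}(v,Ay)\le\sigma^{p-1}\gamma^p .
$$

This is the first inequality. Taking $y=x$ in the bound $\mathbf Ef_A^{p-1}(v,Ay)\le\gamma^p$ gives $|f|_p\le\gamma$. Since $r_x(Ax)\le\sigma f_A$ by Definition 2.1, the second inequality follows. $\square$

The weights in the next lemma play the role of the Lewis density [12].

LEMMA 3.3. *Let $0<p<\infty$, let $\xi$ be a $\sigma$-center map, and suppose that $A^T(K^*\setminus\{0\})\subset\operatorname{int}K^*$ for every $A\in\mathcal M$. There is $v\in\operatorname{int}K^*$ such that, with $f_A=(v,A\xi(v))>0$ and $\lambda=|f|_p$,*

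$$
\mathbf E\,f_A^{p-1}A^Tv=\lambda^pv. \tag{3.3}
$$

*The weights $c_A=(f_A/\lambda)^{p-1}$ satisfy $|c|_{p'}=1$ and $\rho(B_c)=\lambda$.*

*Proof.* Let $D$ be the convex hull of the compact set

$$
\{A^Tw/(w,Ae):\ A\in\mathcal M,\ w\in K^*,\ (w,e)=1\}.
$$

It is a compact convex subset of $\operatorname{int}K^*$ on which $(\cdot,e)=1$. Put $H(v)=\mathbf E\,(v,A\xi(v))^{p-1}A^Tv$. The map $v\mapsto H(v)/(H(v),e)$ is continuous and sends $D$ into itself. By Brouwer's theorem, $H(v)=\mu v$ for some $v\in D$ and $\mu>0$. Pairing with $\xi(v)$ gives $\mu=\mathbf Ef_A^p$, which is (3.3).

The equality $|c|_{p'}=1$ is immediate, and (3.3) says that $B_c^Tv=\lambda v$. Since $v\in\operatorname{int}K^*$, we have $\rho(B_c)=\lim_k(v,B_c^ke)^{1/k}=\lambda$. $\square$

THEOREM 3.4. *Let $\mathcal M$ leave a cone $K$ invariant, and let $s=1/h(K)$. For $p\in[1,\infty]$,*

$$
\Lambda_p\le\rho_p\le\beta_p\le s^{1-1/p}\Lambda_p,\qquad \rho_p\le\alpha_p\le s\Lambda_p. \tag{3.4}
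$$

*For $p\in(0,1)$,*

$$
s^{1-1/p}\Lambda_p\le\rho_p\le\Lambda_p. \tag{3.5}
$$

*Moreover, for $p\in[1,\infty)$ and any $\sigma$-center map $\xi$,*

$$
\inf_{v\in\operatorname{int}K^*}\gamma_p(\xi(v),v)\le\Lambda_p. \tag{3.6}
$$

*Proof.* Let $p<\infty$, let $\xi$ be a $\sigma$-center map, and let $\eta>0$. The family $\mathcal M_\eta$ of matrices $A+\eta\,e(e^*)^T$ satisfies the hypothesis of Lemma 3.3. Let $v$, $f$, and $\lambda$ be given by that lemma for $\mathcal M_\eta$.

Suppose first that $p\ge1$. The quantity $\gamma_p(\xi(v),v)$ for $\mathcal M$ does not exceed the same quantity for $\mathcal M_\eta$. By (3.3) the latter equals $\lambda$, and $\lambda\le\Lambda_p(\mathcal M_\eta)$. The weights with $|c|_{p'}=1$ form a bounded set, and the spectral radius is uniformly continuous on bounded sets of matrices. Hence $\Lambda_p(\mathcal M_\eta)\to\Lambda_p(\mathcal M)$ as $\eta\to0$. This proves (3.6).

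Lemma 3.2 now gives $\beta_p\le\sigma^{1-1/p}\Lambda_p$ and $\alpha_p\le\sigma\Lambda_p$. By Lemma 2.2 we may let $\sigma$ decrease to $s$. Together with Lemma 3.1 and (1.3), this proves (3.4) for finite $p$. The case $p=\infty$ follows by letting $p\to\infty$, since $\alpha_\infty\le m^{1/p}\alpha_p$, $\beta_\infty\le m^{1/p}\beta_p$, and $\Lambda_p\le\Lambda_\infty$.

Suppose now that $p<1$. For $A\in\mathcal M_\eta$ and $y\in K_v$ we have $0<(v,Ay)\le\sigma f_A$. Averaging over $\mathcal M_\eta$ and using (3.3), we get

$$
\mathbf E(v,Ay)^p\ge\sigma^{p-1}\,\mathbf Ef_A^{p-1}(v,Ay)=\sigma^{p-1}\lambda^p .
$$

By homogeneity, $\mathbf E(v,Ay)^p\ge\sigma^{p-1}\lambda^p(v,y)^p$ for all $y\in K$. Iterating this inequality and then applying Lemma 3.1, we obtain

$$
\rho_p(\mathcal M_\eta)\ge\sigma^{1-1/p}\lambda\ge\sigma^{1-1/p}\Lambda_p(\mathcal M_\eta)\ge\sigma^{1-1/p}\Lambda_p(\mathcal M).
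$$

For a submultiplicative norm the limit in (1.1) is an infimum of continuous functions of the matrices. So $\rho_p$ is upper semicontinuous. Letting $\eta\to0$ and then $\sigma\to s$ gives the left inequality in (3.5). The right one is in Lemma 3.1. $\square$

For $p=1$, (3.4) reduces to the known formula $\rho_1=\rho(\mathbf EA)$ [1, 19]. Applying the theorem to $\mathcal M^k$, whose $p$-radius is $\rho_p^k$, we obtain the following.

COROLLARY 3.5. *If $\mathcal M$ leaves $K$ invariant and $p\in[1,\infty]$, then for all $k\ge1$*

$$
\Lambda_p(\mathcal M^k)^{1/k}\le\rho_p\le\beta_p(\mathcal M^k)^{1/k}\le s^{(1-1/p)/k}\,\Lambda_p(\mathcal M^k)^{1/k}.
$$

It is observed in [10] that the $L_p$-mean of the spectral radii of the products is not a lower bound for the $p$-radius. Corollary 3.5 gives a substitute with a known rate of convergence: one averages the products first, with weights, and takes the spectral radius afterwards.

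### 3.3. Sharpness.

The systems of section 2 can be turned into families of rank-one projections on which the conic radii are as inaccurate as possible.

THEOREM 3.6. *Let $K$ be any cone, $s=1/h(K)$, $p\in[1,\infty]$, and $k\ge1$. Taking suprema over all finite families that leave $K$ invariant and have $\rho_p>0$, we have*

$$
\sup\frac{\alpha_p(\mathcal M^k)}{\rho_p(\mathcal M)^k}=s,\qquad
\frac12\,s^{1-1/p}\le\sup\frac{\beta_p(\mathcal M^k)}{\rho_p(\mathcal M)^k}\le s^{1-1/p}.
$$

*The last inequality is an equality if $p\in\{1,\infty\}$, or if $K$ has a biorthogonal system of size $s$.*

*Proof.* The upper bounds follow from (3.4). For the lower bounds, take a system of size $m$ and value $\omega$, and put $x=\sum_iy_i$ and $v=\sum_iw_i$.

First let $A_i=y_iv^T/(v,y_i)$. These matrices leave $K$ invariant, and $A_iA_j=A_i$. Thus $\mathcal M^k$ consists of $m^{k-1}$ copies of $\mathcal M$, and $\rho_p=1$. For $z\in\operatorname{int}K$,

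$$
r_z(A_iz)\ge\frac{(w_i,A_iz)}{(w_i,z)}=\frac{(v,z)}{(v,y_i)(w_i,z)} .
$$

For positive numbers $a_i,b_i$, the arithmetic–geometric mean inequality gives $\frac1m\sum_i(a_ib_i)^{-1}\ge m^2/(\sum_ia_i\sum_ib_i)$. Since $\sum_i(w_i,z)=(v,z)$, we find that

$$
|r_z(Az)|_p\ge|r_z(Az)|_1\ge\frac{m^2}{\sum_i(v,y_i)}=\omega .
$$

So $\alpha_p(\mathcal M^k)\ge\omega$, and the first assertion follows from Theorem 2.5(c).

Next let $A_i=xw_i^T/(w_i,x)$. Now $A_iA_j=A_j$, so again $\mathcal M^k$ consists of copies of $\mathcal M$, and $\rho_p=1$. Fix $u\in\operatorname{int}K^*$ and put $b=\max_{y\in K_u}|(u,Ay)|_p$. For each $i$,

$$
b\,(u,y_i)\ge m^{-1/p}(u,A_iy_i)=m^{-1/p}\frac{(u,x)}{(w_i,x)} .
$$

Summing over $i$ and dividing by $(u,x)$ gives $b\ge m^{-1/p}\sum_i(w_i,x)^{-1}\ge m^{-1/p}\omega$. By Lemma 2.4(ii), for any $\sigma\in(0,s)$ and any $m$ we can therefore achieve

$$
\beta_p(\mathcal M^k)\ge m^{1-1/p}\frac{\sigma}{\sigma+m-1}.
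$$

For $m=\lceil\sigma\rceil$ the right-hand side is at least $\frac12\sigma^{1-1/p}$. If $p=\infty$, it tends to $\sigma$ as $m\to\infty$. If $p=1$, it equals one for $m=1$. It remains to let $\sigma\to s$. Finally, a biorthogonal system of size $s$ has $m^{-1/p}\omega=s^{1-1/p}$. $\square$

*Remark* 1. If $K$ has a biorthogonal system of size $s$, then the comparison of $\rho_p$ with $\Lambda_p$ is also sharp, for all $p\in(0,\infty]$. Take $A_i=y_{i+1}w_i^T$, with indices modulo $s$. Exactly $s$ products of each length are nonzero, and they have the form $y_jw_i^T$, so $\rho_p=s^{-1/p}$. Also $\rho(B_c)=(c_1\cdots c_s)^{1/s}/s$, so the power mean inequality gives $\Lambda_p=1/s$.

Theorem 3.6 treats each conic radius separately. The algorithm of [10] also uses the dual radius $\beta_p^*$ of the transposed family. By Theorem 2.5 it has the same guarantee as $\beta_p$, but our examples need not be bad for both at once.

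OPEN QUESTION 1. *Is the supremum of $\min\{\beta_p,\beta_p^*\}/\rho_p$ at least an absolute constant times $s^{1-1/p}$ on every cone?*

## 4. Arbitrary matrices.

In this section $\mathcal M$ is any finite family of real $n\times n$ matrices. We apply Theorem 3.4 to the family $\widehat{\mathcal M}$ of operators $\widehat A:X\mapsto AXA^T$ on symmetric matrices. These operators leave the positive semidefinite cone invariant, and $\rho_{p/2}(\widehat{\mathcal M})=\rho_p(\mathcal M)^2$.

We use the trace inner product. For $V\succ0$ and $Y\succeq0$ we have $Y\preceq\operatorname{tr}(VY)\,V^{-1}$. Hence $\xi(V)=V^{-1}/n$ is an $n$-center map. The matrices $e_ie_i^T$, where $e_1,\dots,e_n$ is the standard basis, form a biorthogonal system, so $s=n$.

For $0<p<2$ define $Q_p\ge0$ by

$$
Q_p^2=\inf_{u\in\mathbb R^m}\ \rho\big(\mathbf E\exp(u_A)\widehat A\big)\,\Big[\mathbf E\exp\Big(-\frac{p\,u_A}{2-p}\Big)\Big]^{(2-p)/p}. \tag{4.1}
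$$

For $2\le p<\infty$ define it by

$$
Q_p^p=\inf_{V\succ0}\Phi(V),\qquad
\Phi(V)=\lambda_{\max}\Big(V^{-1}\,\mathbf E\,\big[\operatorname{tr}(VAV^{-1}A^T)\big]^{p/2-1}A^TVA\Big). \tag{4.2}
$$

The *geodesics* of the positive definite cone are the curves $V(t)=S^T\exp(tD)S$, with $S$ invertible and $D$ diagonal. Any two positive definite matrices are joined by such a curve.

THEOREM 4.1. *For every finite family of real $n\times n$ matrices and every $p\in(0,\infty)$,*

$$
n^{-|1/2-1/p|}\,Q_p\le\rho_p\le Q_p. \tag{4.3}
$$

*For all $n$ and $p$, the left inequality is an equality for some family with $\rho_p>0$. The function minimized in (4.1) is log-convex, and $\Phi$ is log-convex along geodesics.*

*Proof.* For $p<2$ we have $Q_p^2=\Lambda_{p/2}(\widehat{\mathcal M})$, so (4.3) is (3.5). Log-convexity follows from Lemma 3.1. By Remark 1, the left inequality is an equality for the matrices $A_i=e_{i+1}e_i^T$, with indices modulo $n$.

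Let $p\ge2$ and $r=p/2$. For the family $\widehat{\mathcal M}$ we have $\Phi(V)=n^{r-1}\gamma_r(\xi(V),V)^r$. Lemma 3.2 gives $\rho_p^p\le\beta_r(\widehat{\mathcal M})^r\le\Phi(V)$ for every $V\succ0$. Inequality (3.6) and Lemma 3.1 give $\inf_V\Phi(V)\le n^{r-1}\rho_p^p$. This proves (4.3).

For equality, take the $n2^n$ matrices $\varepsilon e_i^T$ with $\varepsilon\in\{-1,1\}^n$. All their products have the same Euclidean operator norm, so $\rho_p=1$. Given $V$, let $V_{jj}$ be its smallest diagonal entry. Lemma 3.2 at the point $e_je_j^T/V_{jj}$, followed by Jensen's inequality, gives

$$
\Phi(V)\ge\frac1{n2^n}\sum_\varepsilon\Big(\frac{\varepsilon^TV\varepsilon}{V_{jj}}\Big)^r\ge\frac1n\Big(\frac{\operatorname{tr}V}{V_{jj}}\Big)^r\ge n^{r-1}.
$$

It remains to prove log-convexity along a geodesic. After replacing each $A$ by $SAS^{-1}$, we may assume that $V(t)=\exp(tD)$. Each function

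$$
\varphi_A(t)=\frac1m\Big[\sum_{i,j}A_{ij}^2\exp\big(t(D_{ii}-D_{jj})\big)\Big]^{r-1}
$$

is log-convex. Let $Z(t)$ be the block column with blocks $\varphi_A(t)^{1/2}V(t)^{1/2}AV(t)^{-1/2}$, so that $\Phi(V(t))=\|Z(t)\|^2$ in the Euclidean operator norm. For $t=(a+b)/2$,

$$
Z(t)^TZ(t)\preceq N:=\sum_A\big(\varphi_A(a)\varphi_A(b)\big)^{1/2}\,V(t)^{-1/2}A^TV(t)AV(t)^{-1/2}.
$$

With $R=\exp((t-a)D/2)$ we have $RNR^{-1}=Z(a)^TZ(b)$. Hence

$$
\Phi(V(t))\le\rho(N)\le\|Z(a)\|\,\|Z(b)\|=\big[\Phi(V(a))\,\Phi(V(b))\big]^{1/2}.
$$

Since $\Phi$ is continuous, the assertion follows. $\square$

In both problems every local minimum is global. Evaluating the objective takes one eigenvalue computation, of size $n(n+1)/2$ in (4.1) and of size $n$ in (4.2). The estimate $Q_p(\mathcal M^k)^{1/k}$ exceeds $\rho_p$ by a factor of at most $n^{|1/2-1/p|/k}$. We do not analyze the bit complexity of the minimization.

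*Remark* 2. For $p\ge1$, the mere existence of ellipsoidal norms whose loss is arbitrarily close to $n^{|1/2-1/p|}$ also follows from Lewis's theorem [12], because the usual $\varepsilon$-extremal norms embed in $L_p$. Evaluating the bound given by such a norm is, however, a convex maximization problem, as discussed in [10, section 3.2]. Formulas (4.1) and (4.2) avoid that step and keep the same ratio.

## 5. Applications and examples.

We now evaluate $h$ for several classes of cones and compare $1/h(K)$ with $\nu(K)$, the infimum of the parameters of self-concordant barriers on $K$ [17].

### 5.1. Cones with a good barrier.

A standard lower bound on $\nu(K)$ is the following [16, Theorem 5.4.1]. Suppose that $x\in\operatorname{int}K$, $y_i\in K$, and $a_i,b_i>0$ satisfy $x-b_iy_i\notin\operatorname{int}K$ for all $i$ and $x-\sum_ia_iy_i\in K$. Then $\nu(K)\ge\sum_ia_i/b_i$.

PROPOSITION 5.1. *The supremum of these lower bounds is $1/h(K)$. In particular, $1/h(K)\le\nu(K)$.*

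*Proof.* The condition $x-b_iy_i\notin\operatorname{int}K$ means that $1/b_i\le r_x(y_i)$. So the best choice of the $b_i$ gives the bound $\sum_ir_x(a_iy_i)$. Adding the remainder $x-\sum_ia_iy_i$ as one more vector, if it is nonzero, does not decrease this sum. Now apply Theorem 2.5(d). $\square$

The hyperbolicity cone of a polynomial of degree $\ell$ has $\nu\le\ell$ [7]. On such a cone, (3.4) therefore holds with $\ell$ in place of $s$, whatever the dimension. A symmetric cone of rank $\ell$ is a hyperbolicity cone of degree $\ell$, and a Jordan frame gives a biorthogonal system of size $\ell$. Hence $1/h=\nu=\ell$ for symmetric cones, and the worst-case ratio $\beta_p/\rho_p$ is exactly $\ell^{1-1/p}$.

### 5.2. The $q$-norm cones.

The equality $1/h=\nu$ fails in general, and $1/h$ need not be an integer. Let

$$
K_q^n=\{(t,x)\in\mathbb R\times\mathbb R^n:\ \|x\|_q\le t\},\qquad 1<q<\infty.
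$$

Its dual is $K_{q'}^n$. We need one scalar inequality. For real numbers put

$$
\Delta(w,y)=\frac{|y|^q}{q}+\frac{|w|^{q'}}{q'}-wy,\qquad Ja=|a|^{q-1}\operatorname{sign}a .
$$

Young's inequality says that $\Delta\ge0$.

LEMMA 5.2. *Let $q\ge2$ and $C=6q/\ln q$. For all real $a,y,w$,*

$$
\Delta(w,y)\le(1+C)\big(\Delta(Ja,y)+\Delta(w,a)\big).
$$

*Proof.* By scaling and continuity we may assume that $a=1$. Put

$$
F(t)=\Delta(1,1+t)=\frac{|1+t|^q-1-qt}{q},\qquad G(u)=\Delta(1+u,1).
$$

Then $\Delta(1+u,1+t)=F(t)+G(u)-ut$. In particular, $ut\le F(t)+G(u)$ for all $u,t$, and so $-ut\le C\big(F(-t/C)+G(u)\big)$. It thus suffices to prove that $F(-t/C)\le F(t)$ for all real $t$. Note that $C>3$.

If $t\ge0$, then $F(-t/C)\le F(-t)\le F(t)$. This is because $F(0)=F'(0)=0$ and $0\le F''(-\tau)\le F''(\tau)$ for $\tau\ge0$.

If $t=-\tau$ with $\tau\ge3$, then $1+\tau/C\le\tau-1$, and the claim follows from the formula for $F$.

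If $t=-\tau$ with $0<\tau\le3$, put $b=q\tau/C$, so that $b\le\frac12\ln q$. Then

$$
qF(\tau/C)\le\exp(b)-1-b\le\frac{b^2}{2}\exp(b)\le\frac{\tau^2(\ln q)^2\sqrt q}{72}\le\frac{q\tau^2}{2}\le qF(-\tau).
$$

The last step is Bernoulli's inequality $\big((1-\tau)^2\big)^{q/2}\ge1+\frac q2(\tau^2-2\tau)$. $\square$

THEOREM 5.3. *Let $1<q<\infty$, $\bar q=\max\{q,q'\}$, and $n\ge1$. Then*

$$
\frac12\min\Big\{n,\frac{\bar q}{\ln\bar q}\Big\}\le\frac1{h(K_q^n)}\le\min\Big\{n+1,\ \bar q,\ 2+\frac{12\,\bar q}{\ln\bar q}\Big\}.
$$

*Proof.* By Theorem 2.5 we may assume that $q\ge2$. Write $K=K_q^n$ and $s=s(K)$. Since $K$ has dimension $n+1$, we have $s\le n+1$. The other three bounds are proved separately.

- *We have $s\le q$.* Let $P(t,x)=t^q-\|x\|_q^q$. At a point $(t,x)\in K$, its second derivative in a direction $(\tau,y)\in K$ is
$$
q(q-1)\Big(t^{q-2}\tau^2-\sum_i|x_i|^{q-2}y_i^2\Big).
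$$
This is nonnegative by Hölder's inequality. Let $X\in\operatorname{int}K$ and $Y\in K\setminus\{0\}$. Then $P$ is convex on the segment from $X$ to the boundary point $X-Y/r_X(Y)$, where it vanishes. Hence $r_X(Y)\le(\nabla P(X),Y)/P(X)$. If $X=\sum_iY_i$ with $Y_i\in K$, Euler's identity gives $\sum_ir_X(Y_i)\le q$. Now use Theorem 2.5(d).

- *We have $s\le2(1+C)$, with $C$ as in Lemma* 5.2. Up to a positive factor, every point of $\operatorname{int}K^*$ has the form $V=(1,-\theta Ja)$, where $\|a\|_q=1$, $0\le\theta<1$, and $J$ acts coordinatewise. Put $X=(1,\theta a)$, so that $(V,X)=1-\theta^2\le2(1-\theta)$.

  The cones $K$ and $K^*$ are generated by the vectors $Y=(1,y)$ and $W=(1,-w)$ with $\|y\|_q=\|w\|_{q'}=1$. For such vectors, $(W,Y)=1-(w,y)=\sum_i\Delta(w_i,y_i)\le2$. Put $\delta_1=1-(Ja,y)$ and $\delta_2=1-(w,a)$. Summing Lemma 5.2 over the coordinates gives $(W,Y)\le(1+C)(\delta_1+\delta_2)$. Taking a convex combination of this bound and of $(W,Y)\le 2\le1+C$, we get
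$$
(W,Y)\le(1+C)\big(1-\theta+\theta(\delta_1+\delta_2)\big).
$$
  On the other hand,
$$
(V,Y)(W,X)=(1-\theta+\theta\delta_1)(1-\theta+\theta\delta_2)\ge(1-\theta)\big(1-\theta+\theta(\delta_1+\delta_2)\big).
$$
  Thus $(V,X)(W,Y)\le2(1+C)(W,X)(V,Y)$. By (2.2), the pair $X/(V,X),\,V$ is $2(1+C)$-balanced.

- *We have $s\ge\frac12\min\{n,q/\ln q\}$.* Put $\ell=\min\{n,\lfloor q^2\rfloor\}$ and $z=e_1+\dots+e_\ell$. For $i\le\ell$ let
$$
Y_i=\big(1,\ \ell^{-1/q}(z-2e_i)\big)\in K,\qquad W_i=\frac{(1,-e_i)}{1+\ell^{-1/q}}\in K^*.
$$
  Then $(W_i,Y_i)=1$, and for $i\ne j$ we have $(W_i,Y_j)=\tanh\frac{\ln\ell}{2q}\le\frac{\ln q}{q}$. The value of this system is at least $(1/\ell+(\ln q)/q)^{-1}$. Since $\lfloor q^2\rfloor\ge q/\ln q$, the bound follows from Theorem 2.5(c). $\square$

So for fixed $q$, the accuracy of the conic radii on $K_q^n$ does not deteriorate with the dimension. For instance, if a finite family leaves $K_q^n$ invariant, then by (3.4) its joint spectral radius is at most $\bar q$ times the largest spectral radius in its convex hull. For $2<q<3$ and $n\ge2$, Theorem 5.3 and Corollary 2.6(iii) give $2<1/h<3$.

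COROLLARY 5.4. *For every $\varepsilon>0$ there are cones with $1/h(K)\le2+\varepsilon$ and arbitrarily large $\nu(K)$.*

*Proof.* Take $K=K_q^n$ with $q=2+\varepsilon$. A barrier on $K$ restricts to a barrier with the same parameter on the unit ball of $\ell_q^n$. Bubeck, Cohen, Lee, and Li [4, Lemma 11] proved that for $q>2$ every self-concordant barrier on this ball has parameter $\Omega(n^{1-2/q})$. Now let $n\to\infty$. $\square$

## 6. Conclusion.

The constant $h(K)$ is determined by the most asymmetric bounded sections of $K$, and it does not change under duality. For every $p\in[1,\infty]$ it is the exact worst-case factor of the primal conic radius. The worst-case factor of the dual conic radius is $h(K)^{1-1/p}$ up to a factor of two, and exactly this on symmetric cones. Its exact value for a general cone and $1<p<\infty$ remains unknown.

The eigenvector equation (3.3) behind these estimates also gives lower bounds of known accuracy for families with an invariant cone, and convex or geodesically convex approximations of the $p$-radius for arbitrary real matrices. A barrier with a small parameter is sufficient for the conic method to be accurate, but the $q$-norm cones show that it is not necessary.
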